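# Nearly-Convex Fits, Painlevé III, and the Small Ball Constant of Integrated Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the null distribution of two closely related piecewise linear fits: nearly-convex regression for data on a circle, and linear trend filtering for data on an interval. We assume equally spaced inputs, Gaussian errors, a mean that is constant (circle) or linear (interval), and a tuning parameter proportional to $n^{3/2}$. In this setting we find the limiting joint distribution of the number of knots, their locations and the fitted values. Its density has one weight for each linear piece, and the Laplace transforms of the weights are determined by a single solution of the third Painlevé equation. This gives the limiting degrees of freedom and the limiting law of the last critical point of the path. The same solution determines the small ball constant of integrated Brownian motion in the supremum norm. The constant is $2^{-2/3}A$, where $-A$ is the first zero of the solution on the negative axis. Numerically, $A\approx1.10359$.

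Key words: *nearly-convex regression*, *trend filtering*, *degrees of freedom*, *small ball probability*, *Painlevé equation*

## 1 Introduction

Nearly-convex regression (Tibshirani et al. 2011) approximates a data sequence $y$ by

$$\hat\beta=\operatorname*{argmin}_\beta\ \frac12\sum_i(y_i-\beta_i)^2+\lambda_n\sum_i(\beta_{i-1}-2\beta_i+\beta_{i+1})_-,\tag{1}$$

where $x_-=\max(-x,0)$, the sign being chosen to penalize violations of convexity. The fit is piecewise linear, and it is tempting to read each of its knots as a change in the trend. To judge such a reading, we need to know what the fit looks like when the data are only noise.

For monotone fits, questions of this kind have classical answers. Under a constant mean, the number of pieces in isotonic regression is distributed as the number of cycles of a random permutation (Sparre Andersen 1954, Miles 1959). These level probabilities underlie order restricted testing (Barlow et al. 1972). Under an increasing mean, the local limit is described by Airy functions (Groeneboom 1989). Pointwise limits for total variation denoising have also appeared recently (arXiv:2612.47023, arXiv:2612.50448).

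Piecewise linear fits are harder, since they have no min-max formula and their pieces can split as $\lambda_n$ grows. Groeneboom et al. (2001) and Chen & Wellner (2016) characterize the limits of convex regression as functionals of integrated Brownian motion. For a finite penalty, the literature concerns mainly linear trend filtering (Kim et al. 2009, Tibshirani 2014), which differs from (1) by a boundary term. It provides unbiased estimates of degrees of freedom (Tibshirani & Taylor 2012), risk bounds (Guntuboyina et al. 2020), and tests conditional on the selected knots (Hyun et al. 2018). It does not provide the distribution of the knots.

One obstacle is visible in the simplest event, that there are no knots. By duality, this happens when twice-summed noise stays between two walls. The corresponding question about integrated Brownian motion $Y$ is a long-standing one. Khoshnevisan & Shi (1998) proved that

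$$\kappa=-\lim_{\varepsilon\to0}\varepsilon^{2/3}\log \mathrm P\Big(\max_{0\le t\le1}|Y(t)|\le\varepsilon\Big)\tag{2}$$

exists in $(0,\infty)$, and Chen & Li (2003) gave bounds for it. The same number, rescaled, is the free energy of a stiff polymer between two walls, which Burkhardt (1997) computed numerically. To our knowledge it has not been determined exactly.

In this paper we solve the two-wall problem by differentiating in the distance between the walls, which is the tuning parameter. The resulting equations close, and they reduce to Painlevé III. This determines $\kappa$ (Theorem 1). For Gaussian errors and $\lambda_n\propto n^{3/2}$, it also gives the limiting null distribution of the whole fit, for (1) on a circle and for linear trend filtering on an interval (Theorem 2).

## 2 The distribution of the fit

Let $y_i\sim N(\mu_i,\sigma^2)$ be independent observations at the points $i/n$. We treat two cases.

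* On the *interval*, $i=0,\ldots,n$, and $\mu_i$ is linear in $i$.
* On the *circle*, indices are taken modulo $n$, and $\mu_i$ is constant.

In both cases we fix $\lambda>0$, set $\lambda_n=\sigma\lambda n^{3/2}$, and consider

$$\hat\beta=\operatorname*{argmin}_\beta\ \frac12\sum_i(y_i-\beta_i)^2+\frac{\lambda_n}2\sum_i|\beta_{i-1}-2\beta_i+\beta_{i+1}|.\tag{3}$$

On the interval, this is linear trend filtering. On the circle, it is exactly (1), because $x_-=(|x|-x)/2$ and the second differences sum to zero. Let $\hat f_n$ be the linear interpolant of $\sqrt n(\hat\beta-\mu)/\sigma$. A *knot* is a point where its slope changes, and $K_n$ is the number of knots.

Our results are expressed through the solution $q$ of

$$\Big(\frac{s\,q'}{q}\Big)'=q-\frac{9s}{2q},\qquad q(0)=3^{4/3}\,\frac{\Gamma(2/3)^2}{\Gamma(1/3)^2},\tag{4}$$

that is analytic at the origin. This is a form of the third Painlevé equation. It determines the Taylor coefficients of $q$ recursively, so there is at most one such solution.

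**Theorem 1.** *The solution $q$ exists. There is a number $A\in(0,\infty)$ such that $q$ is analytic and positive on $(-A,\infty)$, and $q(s)\to0$ as $s\downarrow-A$. The small ball constant in* (2) *is*

$$\kappa=2^{-2/3}A.$$

To describe the fit we need three weight functions. Let $b$ be the positive solution on $[0,\infty)$ of

$$b''=\frac{9}{2q}\,b,\qquad b(\infty)=0,\qquad b(0)b'(0)=-\frac1{\sqrt3\,\pi}.\tag{5}$$

We will construct nonnegative functions $X,Z,B$ on $(0,\infty)$, with $Z$ continuous, such that for $s\ge0$,

$$\int_0^\infty e^{-s\ell}X\,d\ell=\frac16-\frac{sq'}{3q},\qquad
\int_0^\infty e^{-s\ell}\ell^2(Z-X)\,d\ell=\frac23q',\qquad
\int_0^\infty e^{-s\ell}B\,d\ell=b.\tag{6}$$

Their rescaled versions are

$$X_\lambda(\ell)=\lambda^{-5/3}X(\lambda^{-2/3}\ell),\qquad Z_\lambda(\ell)=\lambda^{-5/3}Z(\lambda^{-2/3}\ell),\qquad B_\lambda(\ell)=\lambda^{-3/2}B(\lambda^{-2/3}\ell).\tag{7}$$

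Now take a continuous piecewise linear function $f$ with knots $0<t_1<\cdots<t_k<1$ and slope changes $a_1,\ldots,a_k$. Let $\theta$ list its values at the knots, together with $f(0)$ and $f(1)$ in the interval case. Let $M$ be the Gram matrix of the corresponding hat functions, so that $\int f^2=\theta^TM\theta$. A linear piece of length $\ell_j$ receives the weight

$$W_j=\begin{cases}Z_\lambda(\ell_j)&\text{if the slope changes at its two ends have the same sign,}\\ X_\lambda(\ell_j)&\text{if they have opposite signs,}\\ B_\lambda(\ell_j)&\text{if it is the first or last piece of the interval.}\end{cases}$$

**Theorem 2.** *In either case above, with $\lambda$ fixed, the number of knots, their locations and the values $\theta$ of $\hat f_n$ converge jointly in distribution as $n\to\infty$. On configurations with $k\ge1$ knots (on the circle, necessarily $k\ge2$), the limit has Lebesgue density*

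$$p(t,\theta)=\det(M)\,\prod_{\text{pieces }j}\ell_jW_j\;\exp\Big(-\frac12\int_0^1f^2-\frac\lambda2\sum_{j=1}^k|a_j|\Big).\tag{8}$$

*With $*$ denoting convolution, the limiting probability of no knots is*

$$p_0(\lambda)=\frac{\sqrt3\,\pi}2\int_{\lambda^{-2/3}}^\infty\ell\,(B*B)(\ell)\,d\ell\quad\text{(interval)},\qquad p_0(\lambda)=\sqrt{2\pi}\,Z_\lambda(1)\quad\text{(circle)}.\tag{9}$$

*The variables $K_n$ are uniformly integrable.*

No normalizing constant is missing from (8). The next section constructs the weights. Section 4 proves (6) and Theorem 1, and the proof of Theorem 2 is completed in the Appendix, Section A.5.

## 3 Paths between two walls

The dual solution of (3) is a double sum of the residuals. After rescaling, it lies in a strip of width $\lambda$ and touches a wall at every knot. In the limit this path is differentiable, so a contact fixes both its height and its slope. These two quantities are the whole state of integrated Brownian motion, which explains the product in (8). We now make this precise.

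The *state* of a path $R$ at time $t$ is $(R(t),R'(t))$. Let $p_T(z,z')$ be the transition density of the state when $R'$ is a Brownian motion. Its maximum is $p_T(0,0)=\sqrt3/(\pi T^2)$. The *bridge measure* $P_T^{z,z'}$ is the conditional law of the path given its end states, multiplied by $p_T(z,z')$. Bridge measures concatenate by the Chapman–Kolmogorov equation, and they respect vertical translation, reflection and time reversal.

Let $\mathbf M_T$ be the measure on paths over $[0,T]$, modulo additive constants, under which $R'$ is a Brownian motion started from Lebesgue measure.

**Lemma 1.** *There are nonzero finite measures $N_t$, $t>0$, on paths over $[0,t]$ with $R(0)=R'(0)=0$ and $R>0$ on $(0,t]$, such that:*

*(i) $N_{t+u}$ is obtained by continuing an $N_t$ path as integrated Brownian motion for time $u$, and keeping the paths that stay positive;*

*(ii) on the event that the minimum is interior, $\mathbf M_T=\int_0^T\check N_t\otimes N_{T-t}\,dt$, where $t$ is the location of the minimum, heights are measured from the minimum, and $\check N$ denotes time reversal;*

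*(iii) $N_t$ is $t^{-1/4}$ times the image of $N_1$ under $R\mapsto t^{3/2}R(\cdot/t)$, and $N_1(\max|R'|>r)\le Ce^{-cr^2}$.*

This is a splitting theorem of the kind proved by Millar (1978) and Greenwood & Pitman (1980). See also Groeneboom et al. (1999) for integrated Brownian motion conditioned to be positive. A direct proof is in Section A.1.

Fix $\ell>0$ and $0<\delta<\ell/2$. We define three measures on paths over $[0,\ell]$. Each starts with an $N_\delta$ path, which a bridge measure joins to one of the following endings:

* for $\mathbf Z$, a reversed $N_\delta$ path on $[\ell-\delta,\ell]$;
* for $\mathbf X$, $\lambda$ minus such a path;
* for $\mathbf B$, the state $(\lambda/2,0)$ at time $\ell$.

Each measure is then restricted to the strip $0\le R\le\lambda$. By Lemma 1(i), the result does not depend on $\delta$. We *define* $Z_\lambda(\ell)$, $X_\lambda(\ell)$ and $B_\lambda(\ell)$ to be the total masses, and drop the subscript when $\lambda=1$. Lemma 1(iii) gives (7).

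Until Theorem 1 is proved, we also define $A=2^{2/3}\kappa$. By (2) and scaling,

$$\lim_{T\to\infty}\frac1T\log\mathrm P\Big(\max_{[0,T]}|Y|\le r\Big)=-A(2r)^{-2/3}.\tag{10}$$

**Lemma 2.** *We have*

$$Z_\lambda(\ell)\le C\ell^{-5/2},\qquad X_\lambda(\ell)\le C\ell^{-5/2}e^{-c\lambda^2/\ell^3},\qquad B_\lambda(\ell)\le C\ell^{-9/4}e^{-c\lambda^2/\ell^3}.$$

*Moreover $\ell^{-1}\log W(\ell)\to-A$ as $\ell\to\infty$, for each of $W=Z,X,B$.*

The proof is in Section A.3. The next lemma, proved in Section A.4, describes how the weights change with $\lambda$. In its last part, $U$ is integrated Brownian motion on $[0,1]$ conditioned to have state $(0,0)$ at both ends. The periodic process $U^\circ$ has as its derivative a Brownian bridge minus its average, and $\operatorname{osc}$ means maximum minus minimum.

**Lemma 3.** *(i) For all $\lambda,\ell>0$,*

$$Z_\lambda(\ell)=\frac{\ell^{-5/2}}{\sqrt{2\pi}}-\int_\lambda^\infty(X_y*X_y)(\ell)\,dy.\tag{11}$$

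*(ii) Let $(W,V,\alpha)$ be $(X,Z,1)$ or $(B,B,\frac12)$, and let $g(t)=3t^2/\ell^2-2t^3/\ell^3$. For each $\ell$, in the sense of distributions in $\lambda$,*

$$\frac{\partial W_\lambda(\ell)}{\partial\lambda}=-\frac{12\alpha^2\lambda}{\ell^3}W_\lambda(\ell)+\int_0^\ell\Big\{\alpha g(t)Z_\lambda(t)W_\lambda(\ell-t)+\big(1-\alpha g(t)\big)X_\lambda(t)V_\lambda(\ell-t)\Big\}dt.\tag{12}$$

*(iii) The two expressions in* (9) *equal $\mathrm P(\max|U|\le\lambda/2)$ and $\mathrm P(\operatorname{osc}U^\circ\le\lambda)$, respectively.*

The integrals account for a moving wall that touches the path and cuts one piece into two. Both new pieces are of types already defined, so the system is closed. Note also that (11) and scaling make $Z$ continuous.

## 4 Solving for the weights

Let $x$ and $b$ be the Laplace transforms of $X$ and $B$, and put

$$w_0(s)=\frac{2\sqrt2}3s^{3/2},\qquad w(s)=w_0(s)-\int_1^\infty y^{-2}x(sy^{2/3})^2\,dy.$$

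By (7), the transforms of $X_\lambda$ and $B_\lambda$ are $\lambda^{-1}x(s\lambda^{2/3})$ and $\lambda^{-5/6}b(s\lambda^{2/3})$. Thus (11) says that $w''$ is the transform of $\ell^2Z$.

By Lemma 2, the functions $x,w,b$ extend analytically to $\operatorname{Re}s>-A$. The same lemma shows that $x$, $b$ and $w-w_0$ *decay rapidly*: they and all their derivatives are smaller than every power of $s$ as $s\to+\infty$.

Write a dot for the operator $\vartheta=\frac23s\,d/ds$. Differentiating the definition of $w$ gives

$$\dot w-w=x^2.\tag{13}$$

Next multiply (12) by $\ell^3$, use $\ell^3g(t)=t^3+3t^2(\ell-t)$, take Laplace transforms, and set $\lambda=1$. Lemma 2 justifies the interchanges, and we obtain

$$(\dot x-x)'''=12x+2w'''x+6w''x',\tag{14}$$

$$\big(\dot b-\tfrac56b-xb\big)'''=3b+\tfrac12(w-x)'''b+\tfrac32(w-x)''b'.\tag{15}$$

### 4.1 Lowering the order

We claim that the two quantities

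$$\Delta_1=\ddot x-\dot x-2x\dot w,\qquad\Delta_2=\dot w^2-\dot x^2-w_0^2$$

vanish. Let $\mathcal L=\vartheta^2-2\vartheta+\frac89$. Since $s^3d^3/ds^3=\frac{27}8\vartheta\mathcal L$ and $w_0^2=\frac89s^3$, equation (14) reads

$$\mathcal L(\ddot x-\dot x)=4w_0^2x+2x\,\mathcal L\dot w+6\dot x\big(\ddot w-\tfrac23\dot w\big).$$

From (13) we have $\ddot w-\dot w=2x\dot x$, and hence $\mathcal L(x\dot w)=x\,\mathcal L\dot w+4x\dot x^2+\ddot x\dot w$. Substitution yields the linear homogeneous system

$$\ddot\Delta_1-2\dot\Delta_1+\Omega\Delta_1=-4x\Delta_2,\qquad\dot\Delta_2=2\Delta_2-2\dot x\Delta_1,\qquad\Omega=2\dot w+\tfrac89.\tag{16}$$

For large $s$ we have $\Omega\ge1$, and $\dot\Omega/\Omega$, $x$ and $\dot x$ are bounded. So the energy

$$\mathcal E=\dot\Delta_1^2+\Omega\Delta_1^2+\Delta_2^2$$

satisfies $|\dot{\mathcal E}|\le C\mathcal E$. If $\mathcal E$ were nonzero at some large $s$, Gronwall's inequality would bound it below by a power of $s$ from then on. But $\Delta_1$ and $\Delta_2$ decay rapidly. They therefore vanish for large $s$, and by analyticity on all of $(-A,\infty)$.

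Set $h=\dot w-\dot x$. The identities $\Delta_1=\Delta_2=0$ become

$$\dot h=(1-2x)h,\qquad h\,(\dot w+\dot x)=\tfrac89s^3.\tag{17}$$

The analytic function $h$ vanishes at the origin. By the first identity, its order of vanishing is $\frac32(1-2x(0))$. This is a positive integer and $x(0)>0$, so the order is one and $x(0)=\frac16$.

Define $q=9h/(4s)$ and $u=sq'/q$. Then

$$x=\tfrac16-\tfrac13u,\qquad(w-x)'=\tfrac23q.\tag{18}$$

Both $q$ and $q'/q=(\frac12-3x)/s$ are analytic on $(-A,\infty)$, so $q$ has no zero there. It is positive because $h\sim w_0$ at infinity. Finally, (17) gives

$$\vartheta^2\log h=-2\dot x=h-w_0^2/h\qquad(s>0),\tag{19}$$

which is the differential equation in (4). The first two formulas in (6) follow from (18).

### 4.2 The initial value

Put $\psi=\frac12\log(h/w_0)$ and $r=\sqrt{8w_0}$. Equation (19) becomes

$$\psi_{rr}+\frac1r\psi_r=\frac12\sinh2\psi,\tag{20}$$

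with $\psi\to0$ as $r\to\infty$, and $e^{-2\psi}\sim3^{4/3}r^{2/3}/(4q(0))$ as $r\to0$.

We use the connection formula of McCoy et al. (1977); see also Widom (2000). For each $0<\nu<1$, equation (20) has a real solution on $(0,\infty)$ that tends to zero at infinity and satisfies

$$e^{-\psi(r)}\sim2^{-3\nu}\,\frac{\Gamma((1-\nu)/2)}{\Gamma((1+\nu)/2)}\,r^\nu\qquad(r\to0).\tag{21}$$

Let $d$ be the difference between our $\psi$ and this solution for $\nu=\frac13$. It is bounded, and $(rd_r)_r=rQd$ with $Q>0$ and $Q=O(r^{-2/3})$ near zero. Hence $rd_r$ has a limit at zero, and the limit is zero because $d$ is bounded. Since $(rdd_r)_r=r(d_r^2+Qd^2)\ge0$, the function $d^2$ is nondecreasing. It tends to zero at infinity, so $d=0$. Comparing with (21) gives the value of $q(0)$ in (4).

### 4.3 The first zero

For $-A<s<0$, equation (4) gives $u'>0$. As $u(0)=0$, it follows that $u<0$ and $q'>0$ there. So $q$ decreases to a limit as $s\downarrow-A$.

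Suppose this limit is positive. Then $u'$ is bounded, and the system $q'=uq/s$, $u'=q-9s/(2q)$ continues analytically through $-A$. By (18), so does $x$. But $x$ is the Laplace transform of a nonnegative function, and its abscissa of convergence is $-A$ by Lemma 2. Landau's theorem says that such a transform is singular at its abscissa. The limit is therefore zero, which proves Theorem 1. $\square$

### 4.4 The end pieces

Let $\gamma=9/(2q)$ and $F=2sb'+(u-3)b$. By (18), equation (15) reads

$$F'''=9b+q''b+3q'b'.$$

Put $\Delta=b''-\gamma b$. Using $u'=q-s\gamma$ and $s\gamma'=-u\gamma$, we find

$$F'=(u-1)b'+(q+s\gamma)b+2s\Delta,\qquad F''=2qb'+q'b+(u-1)\Delta+(2s\Delta)'.$$

One more derivative gives $2s\Delta''+(3+u)\Delta'+(2q+u')\Delta=0$, that is,

$$\ddot\Delta+\tfrac13(1+u)\dot\Delta+\tilde\Omega\Delta=0,\qquad\tilde\Omega=h+\tfrac29su'.$$

Here $u$ is bounded at infinity, while $\tilde\Omega-w_0$ and $\Delta$ decay rapidly. The energy argument used for (16), applied to $\dot\Delta^2+\tilde\Omega\Delta^2$, shows that $\Delta=0$.

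Letting $\lambda\to\infty$ in Lemma 3(iii) gives $-\sqrt3\pi\,b(0)b'(0)=1$. Since $\gamma>0$, the solutions of $b''=\gamma b$ that vanish at infinity are proportional to one another. Hence $b$ is the unique positive solution of (5), and (6) is proved.

### 4.5 A numerical check

The Taylor coefficients $c_k$ of $x+w$ follow from (4), (13) and (18). A local expansion at $-A$ gives a simple pole with residue $4A/3$, which suggests estimating $A$ by $(3|c_k|/4)^{-1/k}$. Each of $k=8,9,10$ gives

$$A\approx1.10359,\qquad\kappa\approx0.69522.$$

These digits are not certified, and no proof uses them. They agree with the value $1.1036$ that Burkhardt (1997) obtained by solving the polymer eigenvalue problem numerically.

## 5 Degrees of freedom and the last critical point

Let $p_k(\lambda)$ be the integral of (8) over the configurations with $k$ knots. These numbers are the analogues of the level probabilities of isotonic regression.

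The degrees of freedom $\mathrm{df}(\hat\beta)=\sigma^{-2}\sum_i\mathrm{Cov}(\hat\beta_i,y_i)$ is the expected dimension of the space of piecewise linear sequences with the selected knots (Tibshirani & Taylor 2012). This dimension is $K_n+2$ on the interval and $\max(K_n,1)$ on the circle. Under the assumptions of Theorem 2, uniform integrability gives

$$\mathrm{df}(\hat\beta)\to2+\sum_{k\ge1}k\,p_k(\lambda)\quad\text{(interval)},\qquad\mathrm{df}(\hat\beta)\to p_0(\lambda)+\sum_{k\ge2}k\,p_k(\lambda)\quad\text{(circle)}.$$

A natural statistic for testing linearity on the interval is the last critical point of the path, the smallest $\lambda_n$ at which the fit has no knots. Write it as $\sigma n^{3/2}\Lambda_n$. The event $\Lambda_n\le\lambda$ is the event $K_n=0$. By (9), under a linear mean $\Lambda_n$ converges in distribution to a variable $\Lambda$ with

$$\mathrm E\exp\big(-s\Lambda^{-2/3}\big)=\frac{b(s)b'(s)}{b(0)b'(0)},\qquad s\ge0.$$

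Finally, (9) and Lemma 2 show that in both cases

$$\log p_0(\lambda)\sim-A\lambda^{-2/3}\qquad(\lambda\to0).$$

Thus the small ball constant is also the rate at which a lightly penalized fit loses its chance of having no spurious knot.

## 6 Discussion

We have expressed the limiting null distribution of the fit (3), and the small ball constant of integrated Brownian motion, through one Painlevé function. The same solution of (20) occurs in the study of self-avoiding polymers (Zamolodchikov 1994). We do not know a direct explanation for this.

Several questions remain. Theorem 2 concerns a null mean and Gaussian errors. It does not cover the one-sided criterion (1) on an interval, where the dual path starts and ends on a wall. We also have not summed the series for the degrees of freedom in closed form. For trend filtering of higher order, a contact no longer fixes the whole state of the dual path, so a different idea would be needed.

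## A Appendix

### A.1 Proof of Lemma 1

Let $\mathbf M$ be the two-sided version of $\mathbf M_T$. It is stationary and reversible. Minimizers over compact intervals are almost everywhere unique. Indeed, given the slopes on two disjoint compact intervals, the difference of the two minima is a nondegenerate Gaussian variable.

For $a,b>0$, call $t$ an $(a,b)$-minimum if it is the unique minimizer of $R$ on $[t-a,t+b]$. Define a measure on paths over $[-a,b]$ by

$$\Pi_{a,b}(\Phi)=\int\sum_{(a,b)\text{-minima }t\in[0,1]}\Phi\big(R(t+\cdot)-R(t)\big)\,d\mathbf M.$$

These minima are zeros of $R'$, separated by at least $\min(a,b)$. Given the increments of $R'$, the initial slopes that produce a zero in $[0,1]$ have Lebesgue measure $\operatorname{osc}_{[0,1]}R'$. So $\Pi_{a,b}$ is finite, and $\max|R'|$ has Gaussian tails under it.

By stationarity (Campbell's formula), the restriction of $\mathbf M_T$ to an interior minimum is $\int_0^T\Pi_{t,T-t}\,dt$. The successive times $t+b$ are stopping times. So increasing $b$ amounts to continuing the path and keeping it if it stays positive. By reversal, the same is true of $a$.

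We next show that $\Pi_{a,b}$ is a product of its left and right halves. Let $T$ be an independent standard exponential time, and fix $\eta>0$. Let $T_0$ be the first zero of $R'$ after time $0$. Let $T_{i+1}$ be its first zero after $|R'|$ has reached $\eta$ following $T_i$. Minimize $R$ over the finite set $\{0,T\}\cup\{T_i:T_i<T\}$.

The event that $T_i$ is the minimizer is the intersection of a condition before $T_i$ and a condition on the increments after $T_i$. By the strong Markov property and lack of memory, the part after $T_i$ is independent of the part before, and its law does not depend on $i$. Summing over $i$, the two parts have a product measure on the event that the minimizer is not $0$ or $T$.

As $\eta\to0$, the times $T_i$ approach every interior zero of $R'$. So the discrete minimizer converges to the true one, and equals it if the latter is $0$ or $T$. The event that $R'$ has a zero before $T$ has finite measure. Dominated convergence therefore preserves the product property.

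Thus $e^{-a-b}\,da\,db\,\Pi_{a,b}$ is a product measure, and $\Pi_{a,b}$ is a product for almost every $(a,b)$. Continuation extends this to all $(a,b)$. By symmetry we may define $N_t$ through $\Pi_{t,t}=\check N_t\otimes N_t$. Continuation then gives (i) and $\Pi_{a,b}=\check N_a\otimes N_b$, which gives (ii).

The map $R\mapsto t^{3/2}R(\cdot/t)$ sends $\mathbf M$ to $t^{-1/2}\mathbf M$ and stretches time by $t$. It therefore sends $\Pi_{1,1}$ to $t^{1/2}\Pi_{t,t}$, which proves (iii). The measures are nonzero because an interior minimum has positive $\mathbf M_T$ measure. $\square$

### A.2 Fixing the extreme values

We will use the following construction several times. Let $\mathbf Q$ be a path measure with a portion given by an unrestricted bridge measure. This includes the *loop measure* $\int P_\ell^{z,z}dz$ on a circle of length $\ell$. Take disjoint compact intervals $I_1,\ldots,I_k$ inside that portion. On each $I_j$ choose either the minimum or the maximum, and call its value $m_j$ and its location $\tau_j$.

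By Chapman–Kolmogorov, $\mathbf Q$ is obtained by drawing a path on each $I_j$ from $dm_j\times\mathbf M_{|I_j|}$ and inserting bridge measures in the gaps. Fixing $m=y$ in this description defines $\mathbf Q_y$ for every $y\in\mathbb R^k$, and $\mathbf Q=\int\mathbf Q_y\,dy$. These measures have three properties.

(a) Let $\chi$ be smooth, supported inside the bridge portion, and equal to a constant $c_j$ near each $I_j$. The Cameron–Martin formula for the inserted bridges gives

$$\mathbf Q_{y+c}(\Phi)=\mathbf Q_y\Big(\Phi(R+\chi)\exp\Big\{-\int\chi''''R-\frac12\int(\chi'')^2\Big\}\Big).\tag{22}$$

Two disintegrations that satisfy (22) agree for almost every $y$, and hence for every $y$.

(b) Almost everywhere, $\tau_j$ is unique, and $R'(\tau_j)\ne0$ if $\tau_j$ is an endpoint of $I_j$. On the event that all $\tau_j$ are interior, Lemma 1(ii) describes $\mathbf Q_y$. One attaches two $N$ paths at each point $(t_j,y_j)$, reflected in the case of a maximum, joins them by bridges, and integrates over $t$.

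(c) On that event, for any fixed level, the bridge portion almost everywhere has no local extremum at that level, except possibly at the $\tau_j$. Indeed, on a compact interval that avoids the $t_j$, the measure in (b) is absolutely continuous with respect to $dm\times\mathbf M$.

### A.3 Proof of Lemma 2

For the three bounds, scaling lets us take $\ell=1$ and $\delta=1/3$. The transition density is bounded and $N_{1/3}$ is finite, which bounds $Z$. For $X$ and $B$, either one of the $N$ paths has $\max|R'|>\lambda/100$, or the transition density of the joining bridge is at most $Ce^{-c\lambda^2}$. Lemma 1(iii) handles the first case.

Now take $\lambda=1$. By Anderson's inequality, the probability of staying in the strip for time $T$, from any state, is at most $\mathrm P(\max_{[0,T]}|Y|\le\frac12)$. Reserving one unit of time at each end, and one for a bridge, gives

$$W(T+3)\le C\,\mathrm P\Big(\max_{[0,T]}|Y|\le\tfrac12\Big).$$

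For the lower bound, consider the transition density restricted to paths in the open strip. It is positive for interior states, by the support theorem for Gaussian measures. It is lower semicontinuous, since a bridge is a fixed Gaussian process plus a cubic that depends continuously on the end states. Also, $N_\delta$ charges paths in the strip when $\delta$ is small. So the masses of the first and last time units, as functions of the adjoining state, are bounded below on compact sets of interior states.

Fix a small $\eta>0$ and let $T\ge1$. Start the middle stretch, of length $T$, at a height within $\eta/4$ of $\frac12$ and with a slope of size at most $\eta/(4T)$. If its random part satisfies $\max|Y|\le\frac12-\eta$ and $|Y'(T)|\le1$, then it stays in the strip and ends in a fixed compact set of interior states. By the inequality of Šidák (1967), these two events are nonnegatively correlated. Hence

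$$W(T+2)\ge c_\eta T^{-3/2}\,\mathrm P\Big(\max_{[0,T]}|Y|\le\tfrac12-\eta\Big).$$

Apply (10) to both bounds and let $\eta\to0$. $\square$

### A.4 Proof of Lemma 3

*Parts (i) and (iii).* Cover the time domain, apart from its ends, by countably many compact intervals with disjoint interiors. Applying (b) to each, we may split a path at its global extremum, integrating over the height and location of the extremum.

The loop measure is Lebesgue measure on heights times a measure of total mass

$$\int p_\ell\big((0,v),(0,v)\big)\,dv=(2\pi)^{-1/2}\ell^{-3/2}.$$

For $\ell=1$, its normalized version is the law of $U^\circ$. Split a loop at its minimum and rotate that point to time zero, in the manner of Vervaat (1979). The loops with oscillation at most $\lambda$ then have mass $\ell Z_\lambda(\ell)$ per unit height. This proves the circle formula in (iii). It also shows that $Z_\infty(\ell)=(2\pi)^{-1/2}\ell^{-5/2}$. Splitting a $\mathbf Z$ path with $\lambda=\infty$ at its maximum gives (11).

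Similarly, split $P_1^{0,0}$ at the maximum of $|R|$, which can occur with either sign. This gives

$$\mathrm P(\max|U|\le\lambda/2)=\frac\pi{\sqrt3}\int_0^\lambda(B_y*B_y)(1)\,dy.$$

The substitution $\ell=y^{-2/3}$ and (7) give the interval formula.

*Part (ii).* The argument is an integration by parts with boundary terms at the walls. For Brownian analogues, see Zambotti (2002) and Funaki & Ishitani (2007).

Write $\mathbf W_\lambda$ for the measure with mass $W_\lambda(\ell)$. We first record a bound near the ends. On $[0,\ell/3]$, the measure is dominated by $CN_{\ell/3}$, with $C$ independent of $\lambda$. On $[2\ell/3,\ell]$, the reversed path $\alpha\lambda-R$ is dominated in the same way, by $CN_{\ell/3}$ if $W=X$ and by a multiple of the law of $Y$ if $W=B$.

Let $\phi:[0,\ell]\to[0,\alpha]$ be smooth, equal to $0$ near $0$ and to $\alpha$ near $\ell$. Adding $\varepsilon\phi$ to a path and applying the Cameron–Martin formula gives

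$$W_{\lambda-\varepsilon}(\ell)=\mathbf W_\lambda\Big(\exp\Big\{\varepsilon\int\phi''''R-\frac{\varepsilon^2}2\int(\phi'')^2\Big\};\ E_\varepsilon^c\Big),\tag{23}$$

where $E_\varepsilon$ is the event that $R<\varepsilon\phi$ or $R>\lambda-\varepsilon(1-\phi)$ somewhere. We claim that, locally in $L^1(d\lambda)$,

$$\varepsilon^{-1}\mathbf W_\lambda(E_\varepsilon)\to\int_0^\ell\big\{\phi(t)Z_\lambda(t)W_\lambda(\ell-t)+(1-\phi(t))X_\lambda(t)V_\lambda(\ell-t)\big\}dt.\tag{24}$$

Take $\delta$ so small that $\phi$ is constant on each side of $J=[\delta,\ell-\delta]$. A violation on $[0,\delta]$ requires $\max_{[0,\delta]}R\in(\lambda-\varepsilon,\lambda]$. Integrated over $\lambda\ge\lambda_0>2\varepsilon$, its mass is at most

$$C\varepsilon\,N_{\ell/3}\Big(\max_{[0,\delta]}R>\lambda_0/2\Big).$$

The last factor tends to zero with $\delta$. The bound near the other end treats $[\ell-\delta,\ell]$ in the same way.

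For a violation of the lower bound on $J$, let $\mathbf Q$ be $\mathbf W_\lambda$ with the strip restriction removed on $[\delta/2,\ell-\delta/2]$. Fix the minimum over $J$ as in Section A.2, with $0\le\chi\le1$ and $\chi=1$ near $J$. By (22), the mass of the violation, divided by $\varepsilon$, equals

$$(1+O(\varepsilon))\int_0^1\mathbf Q_0\big(R+\varepsilon v\chi\text{ is in the strip, and }R+\varepsilon v<\varepsilon\phi\text{ somewhere on }J\big)\,dv.$$

These paths lie in $\{-1\le R\le\lambda\}$. That set has finite $\mathbf Q_0$ measure, locally uniformly in $\lambda$, because transition densities are bounded and $\mathbf M_{|J|}(\operatorname{osc}R\le\lambda+1)<\infty$.

If $\tau$ is an endpoint of $J$, then by (b) the path is negative just outside $J$, and the indicator tends to zero. Otherwise, by (b) and (c), the indicator tends almost everywhere to

$$1\{0\le R\le\lambda\}\,1\{v<\phi(\tau)\}.$$

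By dominated convergence and (b), the limit is $\int_J\phi(t)Z_\lambda(t)W_\lambda(\ell-t)\,dt$.

The upper wall is treated in the same way. Violating both bounds on $J$ has mass $o(\varepsilon)$, because by (c) the additional indicator tends to zero. Letting $\delta\to0$ proves (24).

By (23), $\partial_\lambda W_\lambda(\ell)$ is the right side of (24) minus $\mathbf W_\lambda(\int\phi''''R)$. We now let $\phi$ approach $\alpha g$. Choose $\phi_\eta=\alpha g$ on $[\eta,\ell-\eta]$, cut off smoothly near the ends so that

$$\phi_\eta\le Ct^2,\qquad\alpha-\phi_\eta\le C(\ell-t)^2,\qquad|\phi_\eta'''|\le C/\eta.$$

The integral in (24) converges by Lemma 2 and dominated convergence. Since $g'''=-12/\ell^3$ and $\int R'=\alpha\lambda$,

$$\int\phi_\eta''''R=-\int\phi_\eta'''R'=\frac{12\alpha^2\lambda}{\ell^3}+O\Big(\max_{[0,\eta]\cup[\ell-\eta,\ell]}|R'|\Big).$$

The slope vanishes at both ends. By the bounds near the ends and Lemma 1(iii), the $\mathbf W_\lambda$ integral of the error tends to zero, uniformly in $\lambda$. This proves (12). $\square$

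### A.5 Proof of Theorem 2

We give the proof on the interval, and then list the changes for the circle.

*Step 1: the dual path.* Let $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$. The vector $\xi=\sqrt n(y-\mu)/\sigma$ is standard Gaussian for this inner product. The fit $f=\hat f_n$ minimizes

$$\tfrac12\|\xi-f\|^2+\tfrac\lambda2|a|_1,\qquad a_i=n(f_{i-1}-2f_i+f_{i+1}).$$

For $\phi$ defined on the interior grid points and extended by zero, let $D\phi$ be $n^2$ times its second difference. Then $\langle f,D\phi\rangle=\sum_ia_i\phi_i$. The map $D$ is a bijection onto the orthogonal complement of the linear functions. Let $P$ be the projection onto that complement, and set

$$U_n=-D^{-1}P\xi,\qquad H=D^{-1}Pf=\sum_ia_i\,\mathrm{Cov}\big(U_n(\cdot),U_n(i/n)\big).$$

The subgradient conditions say that $f$ and $\xi$ have the same linear part, and that

$$|U_n+H|\le\lambda/2,\qquad U_n+H=-(\lambda/2)\operatorname{sign}(a_i)\ \text{ at each knot.}\tag{25}$$

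The process $U_n$ is a double partial sum of regression residuals, and it is independent of the linear part. By Donsker's theorem it converges to $U$ in $C[0,1]$, and its covariance converges uniformly. There are no knots exactly when $\max|U_n|\le\lambda/2$, so Lemma 3(iii) gives (9).

*Step 2: moment bounds.* Let $\rho=\min\{\|D\phi\|:\ |U_n-\phi|\le\lambda/4\}$. This is a 1-Lipschitz function of $\xi$. It vanishes with probability bounded away from zero, because $U_n$ converges to $U$. By Gaussian concentration, all its moments are bounded in $n$. From (25),

$$\|Pf\|^2+\tfrac\lambda2|a|_1=-\sum_ia_iU_n(i/n)\le\rho\|Pf\|+\tfrac\lambda4|a|_1.$$

Hence $\|Pf\|\le\rho$ and $|a|_1\le\rho^2/\lambda$.

*Step 3: knots do not cluster.* Both $U_n$ and $H$ vanish at the ends, and their largest slopes have bounded second moments. By (25), the probability of a knot within $6\delta$ of an end is at most $C\delta^2$.

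Away from the ends we use a local form of the degrees of freedom identity. The set of $\xi$ giving a specified signed set of knots is convex. On it, $f$ equals $P_{\mathcal S}\xi$ plus a constant vector, where $\mathcal S$ is the space of piecewise linear functions with those knots. Since $f$ is Lipschitz in $\xi$, Stein's formula gives

$$\mathrm E\big[\langle\xi,D\phi\rangle\langle f,D\phi\rangle\big]=\mathrm E\|P_{\mathcal S}D\phi\|^2.\tag{26}$$

Fix a smooth $\phi_*$ supported in $[-3,3]$, with $\phi_*(t)=t$ on $[-2,2]$. For a small dyadic $\delta\ge1/n$, and $c\in\delta\mathbb Z$ at distance at least $4\delta$ from the ends, take $\phi(t)=\delta\phi_*((t-c)/\delta)$. Then

$$\|D\phi\|\le C\delta^{-1/2},\qquad|\langle f,D\phi\rangle|\le C\delta\sum_{|i/n-c|\le3\delta}|a_i|.$$

Suppose the window $[c-2\delta,c+2\delta]$ contains two knots, at distance $d$. Then $\mathcal S$ contains a ramp with slope changes $1$ and $-1$ at these knots and norm at most $2d$. Its inner product with $D\phi$ is $\pm d$, so $\|P_{\mathcal S}D\phi\|^2\ge\frac14$.

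Now sum (26) over $c$. The expected number of windows containing two knots is at most

$$C\delta\,\mathrm E\Big[|a|_1\max_c|\langle\xi,D\phi\rangle|\Big]\le C\sqrt{\delta\log(1/\delta)}.$$

Each window, and each end zone, contains a bounded number of pieces with length in $(\delta/2,\delta]$. Summing over dyadic scales gives, uniformly in $n$,

$$\mathrm E\,\#\{\text{pieces of length at most }\delta\}\le C\delta^{1/3}.\tag{27}$$

At most $1/\delta$ pieces are longer than $\delta$, so $K_n$ is uniformly integrable. By (27) and Step 2, it remains to identify the limit on configurations with separated knots and bounded slope changes.

*Step 4: the finite sample density.* Fix knots $t=(t_1,\ldots,t_k)$ and their signs, and from now on let $a$ list the slope changes at these knots. Let $v_j=-(\lambda/2)\operatorname{sign}(a_j)$. Let $\Gamma_n$ be the covariance matrix of $U_n(t)$, and $\pi_t$ its density.

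The equalities in (25) say that $U_n(t)=v-\Gamma_na$. Given these, $U_n+H$ has the conditional law of $U_n$ given $U_n(t)=v$. So the probability of these signed knots, with $a\in da$, is

$$\det(\Gamma_n)\exp\Big(-\frac12a^T\Gamma_na-\frac\lambda2|a|_1\Big)\,\nu_n(t)\,da,\tag{28}$$

where

$$\nu_n(t)=\pi_t(v)\,\mathrm P\big(\max|U_n|\le\lambda/2\ \big|\ U_n(t)=v\big).$$

*Step 5: the limit of $\nu_n$.* Take disjoint compact intervals $I_j\subset(0,1)$, and a continuous function $\Phi$ supported in the interior of $\prod_jI_j$. Choose smooth functions $\chi_j$ with disjoint supports in $(0,1)$, with $\chi_j=1$ near $I_j$. Decompose

$$U_n=U_n^\perp+\sum_j\zeta_j\chi_j$$

orthogonally for the inner product $\langle D\cdot,D\cdot\rangle$. Then $\zeta$ is independent of $U_n^\perp$. It has a centered Gaussian density $\varphi_n$, whose precision matrix converges to $(\int\chi_i''\chi_j'')_{ij}$. Summation by parts shows that $U_n^\perp$ converges in distribution to the corresponding part $U^\perp$ of $U$.

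Let $m_j$ be the minimum of $U_n^\perp$ over the grid points of $I_j$ if $a_j>0$, and the maximum otherwise. Let $\tau_j$ be its location, and put $U_n^*=U_n^\perp+\sum_j(v_j-m_j)\chi_j$. Compute $\nu_n(t)$ by conditioning on $U_n^\perp$, which sets $\zeta=v-U_n^\perp(t)$. The strip condition then forces $t=\tau$, so

$$\sum_t\Phi(t)\nu_n(t)=\mathrm E\big[\varphi_n(v-m)\,\Phi(\tau)\,1\{\max|U_n^*|\le\lambda/2\}\big].\tag{29}$$

Applied to $U$, the same construction gives a disintegration over the extreme values, and it satisfies (22). It therefore equals $\mathbf Q_v$ for $\mathbf Q=(\pi/\sqrt3)P_1^{0,0}$.

By (b) and (c), where $\Phi(\tau)\ne0$ the extrema are unique, and the limiting path has no other local extremum on a wall. So the bounded functional in (29) is almost surely continuous at $U^\perp$. Passing to the limit and using (b),

$$\sum_t\Phi(t)\nu_n(t)\to\frac\pi{\sqrt3}\int\Phi(t)\prod_jW_j\,dt.\tag{30}$$

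A partition of unity extends this to all continuous $\Phi$ with compact support in the set of separated knots. The other factors in (28) converge locally uniformly. Hence $(t,a)$ has a limiting density, obtained from (28) by replacing $\Gamma_n$ with its limit $\Gamma$, and $\nu_n$ with $(\pi/\sqrt3)\prod_jW_j$.

*Step 6: changing variables.* In the limit, the linear part of $f$ is determined by $c=\big(\int(1-t)f,\ \int tf\big)$. This vector is independent of $(t,a)$ and has density

$$\frac{\sqrt3}\pi\exp\Big(-\frac12\int(f-Pf)^2\Big).$$

Its constant cancels the one in (30). Since $a^T\Gamma a=\int(Pf)^2$, the density of $(t,c,\Gamma a)$ is $\prod_jW_j$ times the exponential in (8).

Let $G_j(t)=tt_j-\min(t,t_j)$, which has a unit slope change at $t_j$. Then $(\Gamma a)_j=H(t_j)$ equals $\int G_jf$ plus a linear function of $c$. The Jacobian of $\theta\mapsto(c,\Gamma a)$ is therefore

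$$\det(M)\,\big|\det\big(G_j(t_i)\big)\big|=\det(M)\prod_j\ell_j,$$

because $-G_j(t_i)$ is the covariance matrix of a Brownian bridge. This proves (8) on the interval.

*Step 7: the circle.* Here $P$ removes the average, $\sum_ja_j=0$, and $U_n$ and $H$ are defined modulo constants. Condition (25) holds after adding a suitable constant, and $U_n$ converges to $U^\circ$. There are no knots exactly when $\operatorname{osc}U_n\le\lambda$. Steps 2 and 3 apply with no end zones.

In Steps 4 and 5, use the differences $U_n(t_j)-U_n(t_1)$, $v_j-v_1$ and $m_j-m_1$, together with $a_j$ and $\chi_j$, for $j\ge2$. Both signs occur among the knots, so the strip condition becomes $\operatorname{osc}\le\lambda$. The law of $U^\circ$, times Lebesgue measure on heights, is $\sqrt{2\pi}$ times the loop measure. Hence (30) holds with the constant $\sqrt{2\pi}$.

In Step 6, $c=\int f$ is standard normal, which cancels this constant. Taking the functions $G_j$, $j\ge2$, on the circle cut at $t_1$ gives the same Jacobian $\det(M)\prod_j\ell_j$. $\square$

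## References

arXiv:2612.47023, 'Limit distribution theory for univariate total variation denoising'. Preprint.

arXiv:2612.50448, 'A universal logistic limit and confidence intervals from total variation denoising'. Preprint.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. & Brunk, H. D. (1972), *Statistical Inference under Order Restrictions*, Wiley, New York.

Burkhardt, T. W. (1997), 'Free energy of a semiflexible polymer in a tube and statistics of a randomly-accelerated particle', *Journal of Physics A* **30**, L167–L172.

Chen, X. & Li, W. V. (2003), 'Quadratic functionals and small ball probabilities for the $m$-fold integrated Brownian motion', *Annals of Probability* **31**, 1052–1077.

Chen, Y. & Wellner, J. A. (2016), 'On convex least squares estimation when the truth is linear', *Electronic Journal of Statistics* **10**, 171–209.

Funaki, T. & Ishitani, K. (2007), 'Integration by parts formulae for Wiener measures on a path space between two curves', *Probability Theory and Related Fields* **137**, 289–321.

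Greenwood, P. & Pitman, J. (1980), 'Fluctuation identities for Lévy processes and splitting at the maximum', *Advances in Applied Probability* **12**, 893–902.

Groeneboom, P. (1989), 'Brownian motion with a parabolic drift and Airy functions', *Probability Theory and Related Fields* **81**, 79–109.

Groeneboom, P., Jongbloed, G. & Wellner, J. A. (1999), 'Integrated Brownian motion, conditioned to be positive', *Annals of Probability* **27**, 1283–1303.

Groeneboom, P., Jongbloed, G. & Wellner, J. A. (2001), 'A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+\,t^4$', *Annals of Statistics* **29**, 1620–1652.

Guntuboyina, A., Lieu, D., Chatterjee, S. & Sen, B. (2020), 'Adaptive risk bounds in univariate total variation denoising and trend filtering', *Annals of Statistics* **48**, 205–229.

Hyun, S., G'Sell, M. & Tibshirani, R. J. (2018), 'Exact post-selection inference for the generalized lasso path', *Electronic Journal of Statistics* **12**, 1053–1097.

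Khoshnevisan, D. & Shi, Z. (1998), 'Chung's law for integrated Brownian motion', *Transactions of the American Mathematical Society* **350**, 4253–4264.

Kim, S.-J., Koh, K., Boyd, S. & Gorinevsky, D. (2009), '$\ell_1$ trend filtering', *SIAM Review* **51**, 339–360.

McCoy, B. M., Tracy, C. A. & Wu, T. T. (1977), 'Painlevé functions of the third kind', *Journal of Mathematical Physics* **18**, 1058–1092.

Miles, R. E. (1959), 'The complete amalgamation into blocks, by weighted means, of a finite set of real numbers', *Biometrika* **46**, 317–327.

Millar, P. W. (1978), 'A path decomposition for Markov processes', *Annals of Probability* **6**, 345–348.

Šidák, Z. (1967), 'Rectangular confidence regions for the means of multivariate normal distributions', *Journal of the American Statistical Association* **62**, 626–633.

Sparre Andersen, E. (1954), 'On the fluctuations of sums of random variables II', *Mathematica Scandinavica* **2**, 195–223.

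Tibshirani, R. J. (2014), 'Adaptive piecewise polynomial estimation via trend filtering', *Annals of Statistics* **42**, 285–323.

Tibshirani, R. J., Hoefling, H. & Tibshirani, R. (2011), 'Nearly-isotonic regression', *Technometrics* **53**, 54–61.

Tibshirani, R. J. & Taylor, J. (2012), 'Degrees of freedom in lasso problems', *Annals of Statistics* **40**, 1198–1232.

Vervaat, W. (1979), 'A relation between Brownian bridge and Brownian excursion', *Annals of Probability* **7**, 143–149.

Widom, H. (2000), 'On the solution of a Painlevé III equation', *Mathematical Physics, Analysis and Geometry* **3**, 375–384.

Zambotti, L. (2002), 'Integration by parts formulae on convex sets of paths and applications to SPDEs with reflection', *Probability Theory and Related Fields* **123**, 579–600.

Zamolodchikov, Al. B. (1994), 'Painlevé III and 2D polymers', *Nuclear Physics B* **432**, 427–456.
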